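\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{\Alph{corollary}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\CB}{\mathcal B}
\newcommand{\s}{\sigma}
\newcommand{\vep}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the range of validity of the saddle-point formula for high moments of compound Poisson distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_x$ be a compound Poisson sum with intensity $x$ and weights distributed as $X$, where $X$ has all moments and $P(X>0)>0$. We study the saddle-point formula for $\bE (Y_x)_+^k$, which is the $k$-th moment of $Y_x$ when $X\ge0$. We bound its relative error explicitly for all $k\ge2$ and $x>0$ for which the saddle point exists.

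If $\bE\exp\{aX_+\ln(1+X_+)\}<\infty$ for some $a>0$, then the error is $O(k^{-1}(1+k/x)^\vep)$ for every $\vep>0$, with no regularity assumption on the law of $X$. This tail condition is sharp: when $w\ln w$ is replaced by any function of smaller order, the formula can be wrong by a superexponential factor.

For non-negative weights whose moment generating function is finite near zero and tends to infinity at the right end of its domain, we give a necessary and sufficient condition for the formula to hold for all fixed $x$. The necessity is a converse to Hayman's theorem for this class. For gamma-type densities, the condition reduces to an explicit property of the tail.
\end{abstract}

\section{Introduction, main results and discussion}

A compound Poisson random variable is a sum
\begin{equation}
Y_x=\sum_{j=1}^{N_x}X_j ,
\end{equation}
where the weights $X_j$ are independent copies of a real random variable $X$, and $N_x$ is an independent Poisson variable with mean $x>0$. Throughout the paper $P(X>0)>0$ and all moments $V_i=\bE X^i$ are finite. The moments of $Y_x$ are the weighted Bell polynomials
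\begin{equation}\label{Mk}
M_k(x)=\bE Y_x^k=k!\sum_{l_1+2l_2+\dots+kl_k=k}\ \prod_{i=1}^k\frac{(xV_i)^{l_i}}{(i!)^{l_i}\,l_i!}.
\end{equation}
For $X=1$ they are the ordinary Bell polynomials $\CB_k(x)$, whose behavior for large $k$ is well understood \cite{Ahle,Elb,K1,MW}.

General weights were considered by Khorunzhiy \cite{K}, and our aim is to strengthen his main theorem. We put $H(u)=\bE e^{uX}$ and assume that
$$
u_0=\sup\{u:\ H(u)<\infty\}>0 .
$$
The saddle-point equation
\begin{equation}\label{saddle}
xuH'(u)=k,\qquad 0<u<u_0,
\end{equation}
has at most one solution. Since $uH'(u)\ge H(u)-1$, it has one for all $k,x>0$ if $H(u_0-)=\infty$, and in particular if $u_0=\infty$. Given this solution, we set $\s^2=k+xu^2H''(u)$ and
\begin{equation}\label{AR}
A_k(x)=\frac{k!}{u^k}\,\frac{e^{x(H(u)-1)}}{\sqrt{2\pi}\,\s},\qquad
R_k(x)=\frac{\bE (Y_x)_+^k}{A_k(x)},
\end{equation}
where $y_+=\max(y,0)$. If $X\ge0$, then $R_k(x)=M_k(x)/A_k(x)$.

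Up to Stirling's formula, Theorem 1.1 of \cite{K} asserts that $M_k(x_k)\sim A_k(x_k)$, without a rate, in three regimes: $x_k\gg k$, $x_k=\chi k$ and $x_k\ll k$. The third regime is treated under three additional conditions, one of which is
\begin{equation}\label{Kcond}
u^4H''(u)^{3+2\alpha}=o\big(H(u)^4\big),\quad u\uparrow u_0,\qquad\text{for some }\alpha\in(0,1/2).
\end{equation}
Gamma weights are covered there when the shape parameter exceeds $8$, and it is suggested in \cite[Section 4.3]{K} that these restrictions may be technical.

For fixed $x$, the relation $M_k\sim A_k$ is Hayman's formula \cite{Hay} for the coefficients of $e^{x(H-1)}$. Its probabilistic form was developed by B\'aez-Duarte \cite{BD} and by Cant\'on, Fern\'andez, Fern\'andez and Maci\'a \cite{CFFM1,CFFM2,Mac}, who give sufficient conditions for exponentials of series with non-negative coefficients. Conditions for the local limit theorem in Meinardus-type models are studied in \cite{Gr}. The regime $x_k=\chi k$ belongs to the theory of large powers \cite{FS,Gar}; see \cite{LS} for recent logarithmic asymptotics of partial Bell polynomials. Saddle-point approximations of tails and densities, under regularity assumptions on the underlying density, are given in \cite{BNK,EJMT,Jen}. We are not aware of earlier work that gives an error bound valid for arbitrary laws of $X$, a sharp tail condition, or a necessary condition for the formula itself. These are our three results.

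\begin{theorem}\label{T1}
Let $k\ge2$ and $x>0$ be such that \eqref{saddle} has a solution $u$, and put $L^2=6+u^2H^{(4)}(u)/H''(u)$. Then
\begin{equation}\label{main}
|R_k(x)-1|\le\frac{4L^2}{\s^2}+4\sqrt3\sum_{j\ge1}\Big(1+\frac{j^2}{L^2}\Big)^{-(k+2)/4}\le\frac{50L^2}{k}.
\end{equation}
\end{theorem}

The next theorem shows that tails of Poisson type are the threshold up to which no regularity of the weights is needed.

\begin{theorem}\label{T2}
{\rm(i)} Suppose that $\bE\exp\{aX_+\ln(1+X_+)\}<\infty$ for some $a>0$. Then for every $\vep>0$ there is a constant $C$, depending only on $\vep$ and the law of $X$, such that
\begin{equation}\label{poisson}
|R_k(x)-1|\le\frac Ck\Big(1+\frac kx\Big)^{\vep}\qquad\text{for all }k\ge2,\ x>0.
\end{equation}
In particular, $R_k(x)\to1$ uniformly in $x\ge k^{-p}$, for every fixed $p$.

{\rm(ii)} Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(w)=o(w\ln w)$ as $w\to\infty$. Then there are an integer-valued $X\ge0$, with $u_0=\infty$ and $\bE e^{\omega(X)}<\infty$, and a sequence $k_n\to\infty$, such that for every $\vep\in(0,1)$
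$$
\sup\big\{R_{k_n}(x)^{1/k_n}:\ k_n^{-1}\le x\le k_n^{1-\vep}\big\}\to0 .
$$
\end{theorem}

Thus some condition is needed for heavier tails, even to get the $k$-th root of $M_k(x)$ right. To identify it, put
$$
b(u)^2=uH'(u)+u^2H''(u),\qquad \psi_u(\theta)=H(u)-\Re H(ue^{i\theta}).
$$

\begin{theorem}\label{T3}
Let $X\ge0$ and $H(u_0-)=\infty$. The following are equivalent:

{\rm(a)} for every fixed $x>0$, $M_k(x)\sim A_k(x)$ as $k\to\infty$;

{\rm(b)} for every $x_0>0$, this relation holds uniformly in $x\ge x_0$;

{\rm(c)} for every $x>0$,
\begin{equation}\label{crit}
\lim_{u\uparrow u_0}\ b(u)\int_{-\pi}^{\pi}e^{-x\psi_u(\theta)}\,d\theta=\sqrt{2\pi/x}.
\end{equation}
Each of them implies that
\begin{equation}\label{skew}
H'''(u)=o\big(H''(u)^{3/2}\big),\qquad u\uparrow u_0 .
\end{equation}
\end{theorem}

\noindent{\it Remark.} The main point is the necessity of \eqref{crit} and \eqref{skew}. Condition \eqref{skew} appears in \cite{CFFM2} as a sufficient condition for a central limit theorem. The necessity fails without the assumption $H(u_0-)=\infty$: inverse Gaussian weights satisfy (a), but neither \eqref{crit} nor \eqref{skew} (Section 4.2). The theorem concerns all $x$ at once, and we do not characterize validity at a single value of $x$.

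\medskip
We present three corollaries. The first concerns the regimes $x_k\gg k$ and $x_k=\chi k$.

\begin{corollary}
Let $\chi>0$ be such that $uH'(u)=1/\chi$ has a root in $(0,u_0)$. Then $R_k(x)=1+O(1/k)$ uniformly in $x\ge\chi k$. If $-X$ satisfies the same assumptions as $X$, and $A_k^-$ denotes the quantity $A_k$ computed for $-X$, then uniformly in $x\ge\chi k$
\begin{equation}\label{two}
M_k(x)=A_k(x)\big(1+O(1/k)\big)+(-1)^kA_k^-(x)\big(1+O(1/k)\big).
\end{equation}
\end{corollary}

For symmetric $X$ and even $k$ this gives $M_k\sim2A_k$, so formula (1.10) of \cite{K} needs a factor $2$ in that case. For odd $k$ the two terms of \eqref{two} may cancel, and then \eqref{two} is only an upper bound. If $X$ and $-X$ both satisfy the assumptions of Theorem \ref{T2}(i), then \eqref{two} holds for all $x>0$ with the error term of \eqref{poisson}.

\begin{corollary}
Uniformly in $k\ge2$ and $x>0$,
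$$
R_k(x)-1=\begin{cases}
O\big(k^{-1}\ln^2(2+k/x)\big),&\text{if $X$ is bounded above},\\[2pt]
O\big(k^{-1}(1+k/x)^{3/4}\big),&\text{if \eqref{Kcond} holds}.
\end{cases}
$$
\end{corollary}

So, for $X\ge0$ and $x_k$ bounded away from zero, two of the three conditions of \cite{K} can be dropped. For weights bounded above, $R_k(x_k)\to1$ whenever $x_k\ge e^{-o(\sqrt k)}$. In Section 4.3 we show that $o(\sqrt k)$ cannot be replaced by $c\sqrt k$ for any $c>0$.

\begin{corollary}
Let $X\ge0$ have, for all large $w$, a density $e^{-u_0w}g(w)$, where $0<u_0<\infty$, $g$ is regularly varying and $\int^\infty g=\infty$. Then statements {\rm(a)} and {\rm(b)} hold if and only if $wg(w)\to\infty$ as $w\to\infty$.
\end{corollary}

This covers gamma weights of every shape, uniformly in $x\ge x_0$; for gamma weights and fixed $x$ the formula is classical \cite{FS,Hay}. For $g(w)\sim cw^{-1}(\ln w)^p$ with $p\ge-1$, statement (a) holds exactly when $p>0$.

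Section 2 contains the proofs of Theorem \ref{T1} and Corollaries A and B. Section 3 deals with the third regime and proves Theorems \ref{T2} and \ref{T3} and Corollary C. Section 4 contains the proof of a lemma used in Section 3, and two examples. The letters $c,C$ denote positive constants that may change from line to line.

\section{Proof of Theorem 1.1}

The method of \cite{K} amounts to Cauchy's formula on the circle $|z|=u$. We integrate along the line $\Re z=u$ instead, using the Fourier--Laplace representation of positive-part moments (see Pinelis \cite{Pin}). On this line the integrand contains the characteristic function of an infinitely divisible law with a gamma component, whatever the signs of the weights. This component supplies the smoothing that the law of $X$ may lack.

\subsection{An auxiliary law and its Gaussian approximation}

Fourier inversion for the gamma density gives
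$$
\frac{y_+^ke^{-y}}{k!}=\frac1{2\pi}\int_\bR\frac{e^{ity}}{(1+it)^{k+1}}\,dt,\qquad y\in\bR .
$$
We put $y=uY_x$, multiply by $e^{uY_x}$ and take expectations. Since $\bE e^{zY_x}=e^{x(H(z)-1)}$ for $\Re z=u$, Fubini's theorem yields
\begin{equation}\label{rep}
R_k(x)=\frac{\s}{\sqrt{2\pi}}\int_\bR\frac{e^{\Lambda(t)}}{1+it}\,dt,\qquad
\Lambda(t)=x\big(H(u+iut)-H(u)\big)-k\ln(1+it).
\end{equation}
Let $\mu$ be the sum of two measures: the image of $xe^{uw}P(X\in dw)$ under $w\mapsto uw$, and $k|y|^{-1}e^{y}\,dy$ on $y<0$. By \eqref{saddle} their first moments are $k$ and $-k$. Hence
$$
\Lambda(t)=\int(e^{ity}-1-ity)\,\mu(dy).
$$
We have
$$
\int y^2d\mu=\s^2,\qquad \int y^4d\mu=xu^4H^{(4)}(u)+6k\le L^2\s^2,\qquad\int|y|^3d\mu\le L\s^2,
$$
the last by the Cauchy--Schwarz inequality. Therefore, for $|t|\le1/L$,
\begin{equation}\label{tay}
0\le\Re\Lambda(t)+\frac{\s^2t^2}2\le\frac{L^2\s^2t^4}{24},\qquad
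\Re\Lambda(t)\le-\frac{\s^2t^2}3,\qquad
|\Im\Lambda(t)|\le\frac{L\s^2|t|^3}6 .
\end{equation}

\begin{lemma}\label{L1}
We have
$$
\bigg|\frac{\s}{\sqrt{2\pi}}\int_{|t|\le1/L}\frac{e^{\Lambda(t)}}{1+it}\,dt-1\bigg|\le\frac{4L^2}{\s^2}.
$$
\end{lemma}

\begin{proof}
The imaginary part of the integrand is odd. Its real part is
$$
e^{\Re\Lambda}\,\frac{\cos\Im\Lambda+t\sin\Im\Lambda}{1+t^2}.
$$
By \eqref{tay}, this differs from $e^{-\s^2t^2/2}$ by at most
$$
e^{-\s^2t^2/3}\Big(\frac{L^2\s^2t^4}{24}+\frac{L^2\s^4t^6}{72}+\frac{L\s^2t^4}{6}+t^2\Big).
$$
For $j=1,2,3$, the integrals $(2\pi)^{-1/2}\int\tau^{2j}e^{-\tau^2/3}d\tau$ are less than $2$, $9$, $63$ respectively. As $L^2\ge6$, the resulting error is at most $\s^{-2}(\frac54L^2+\frac32L+2)\le3L^2/\s^2$. By Chebyshev's inequality, the Gaussian mass outside $|t|\le1/L$ is at most $L^2/\s^2$.
\end{proof}

\subsection{Estimate away from the saddle point}

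If $X$ is close to a lattice variable, then $|e^{\Lambda(t)}|$ has secondary peaks. We compare them with the central peak by Wiener's classical argument for positive definite functions.

\begin{lemma}\label{L2}
We have
$$
\frac{\s}{\sqrt{2\pi}}\int_{|t|>1/L}\bigg|\frac{e^{\Lambda(t)}}{1+it}\bigg|\,dt\le4\sqrt3\sum_{j\ge1}\Big(1+\frac{j^2}{L^2}\Big)^{-(k+2)/4}.
$$
\end{lemma}

\begin{proof}
The positive function $f(t)=e^{\Re\Lambda(t)/2}$ is the characteristic function of a symmetric infinitely divisible variable $\xi$. The function $T(t)=(1-L|t|)_+$ has a non-negative Fourier transform $\hat T$. Hence, for every real $a$,
$$
\int T(t)f(a+t)\,dt=\bE\, e^{ia\xi}\hat T(\xi)\le\bE\,\hat T(\xi)=\int T(t)f(t)\,dt\le\frac{\sqrt{6\pi}}\s ,
$$
where the last step uses \eqref{tay}. Since $T\ge1/2$ for $|t|\le1/(2L)$, the integral of $f$ over any interval of length $1/L$ is at most $2\sqrt{6\pi}/\s$.

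Next, $\Re H(u+iut)\le H(u)$ gives $f(t)\le(1+t^2)^{-k/4}$. So the integrand in the lemma is at most $f(t)(1+t^2)^{-(k+2)/4}$. It remains to sum over the intervals $\pm[j/L,(j+1)/L]$, $j\ge1$.
\end{proof}

\subsection{Proof of Theorem 1.1 and Corollaries A and B}

Formula \eqref{rep} and Lemmas \ref{L1} and \ref{L2} give the first inequality of \eqref{main}. For $k\ge2$, Bernoulli's inequality gives $(1+j^2/L^2)^{(k+2)/4}\ge kj^2/(4L^2)$. Since $\s^2\ge k$ and $4+16\sqrt3\,\pi^2/6<50$, the second inequality follows. Theorem \ref{T1} is proved. \hfill$\Box$

\medskip
A. For all $u\in[0,u_0)$ we have $H''(u)\ge\bE X_+^2>0$. So $L$ is bounded on $(0,u_1]$ for every $u_1<u_0$. If $x\ge\chi k$, then the solution of \eqref{saddle} exists and does not exceed the root of $uH'(u)=1/\chi$. This proves the first assertion. Relation \eqref{two} follows from $y^k=y_+^k+(-1)^k(-y)_+^k$.

\medskip
B. If $B>0$ and $P(X\ge B)>0$, then $H'(u)\ge Be^{Bu}P(X\ge B)-\bE|X|$. Considering $u\le1$ and $u>1$ separately, we see that the solution of \eqref{saddle} satisfies
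\begin{equation}\label{ubound}
e^{Bu}\le C_B(1+k/x).
\end{equation}
If $X\le w^*$, then $H^{(4)}\le(w^*)^2H''+V_4$. Thus $L^2\le C(1+u^2)\le C\ln^2(2+k/x)$, which is the first case.

Now assume \eqref{Kcond}. It suffices to consider $u$ close to $u_0$. Since $H''$ is bounded below, \eqref{Kcond} implies $H\to\infty$ and $H''\le CH^{4/3}$. Convexity of $\ln H$ gives $H'\ge cH$ and $H'^2\le HH''$. Hence $H''\ge cH$ and $H'\le CH^{7/6}$.

The function $H^{-1/6}$ therefore has a bounded derivative, and it tends to zero at $u_0$. So for $h=cH(u)^{-1/6}$ with $c$ small, we have $u+h<u_0$ and $H(u+h)\le2^6H(u)$. From $w^4\le24h^{-4}e^{hw}$, $w\ge0$, we get $H^{(4)}(u)\le CH(u)^{5/3}$. Finally, $H'\ge cH$ gives $u=O(\ln H)$ and $H\le CuH'=Ck/x$. Thus
$$
L^2\le Cu^2H^{2/3}\le C(k/x)^{3/4},
$$
and Corollary B is proved. \hfill$\Box$

\section{The third asymptotic regime}

\subsection{Weights with Poisson-type tails}

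We prove Theorem \ref{T2}(i). Its hypothesis implies $u_0=\infty$. By Corollary B we may assume that $X$ is unbounded above. Put $w_u=e^{(u+1)/a}$. For $w>w_u$,
$$
w^4e^{uw}\le24e^{(u+1)w}\le24e^{aw\ln w}.
$$
Splitting the expectation according to $X<0$, $0\le X\le w_u$ and $X>w_u$, we get $H^{(4)}(u)\le w_u^2H''(u)+C$. Thus $L^2\le Ce^{3u/a}$. Inequality \eqref{ubound} now holds for every $B>0$. Taking $B=3/(a\vep)$ and applying Theorem \ref{T1}, we obtain \eqref{poisson}. \hfill$\Box$

\subsection{Lacunary weights}

We prove Theorem \ref{T2}(ii). The idea is to use atoms that hold back the saddle point but hardly affect $V_1,\dots,V_k$.

Let $k_0=w_0=v_0=1$ and $q_0=1/2$. For $n\ge1$ put
$$
w_n=k_n^2,\qquad v_n=\frac{\ln k_n}{nw_{n-1}},\qquad q_n=e^{-v_nw_n},
$$
where the integer $k_n>k_{n-1}$ is so large that $v_n\ge v_{n-1}+1$ and
\begin{equation}\label{lac}
q_n\big(e^{\omega(w_n)}+w_n^{k_n}+w_n^2e^{v_{n-1}w_n}\big)\le2^{-n-1}.
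\end{equation}
This is possible because $-\ln q_n=w_n\ln w_n/(2nw_{n-1})$, while the logarithm of the bracket is $o(w_n\ln w_n)$ as $k_n\to\infty$. Let $P(X=w_n)=q_n$ for $n\ge0$, and put the remaining mass at $0$. By \eqref{lac}, $\bE e^{\omega(X)}<\infty$ and $u_0=\infty$.

Let $k=k_n$, $n\ge1$, and $k^{-1}\le x\le k^{1-\vep}$. The atom $w_n$ alone gives $xv_nH'(v_n)\ge xv_nw_n\ge k$, so $u\le v_n$. Both $v_n$ and $w_{n-1}$ are at most $\ln k$. By \eqref{lac},
$$
H''(v_n)\le w_{n-1}^2k^{1/n}+w_n^2+1\le3k^4 .
$$
Therefore $\s^2\le4k^7$ and $A_k(x)\ge k!\,v_n^{-k}/(6k^4)$.

On the other hand, \eqref{lac} gives $V_j\le w_{n-1}^j+1\le2w_{n-1}^j$ for $1\le j\le k$. By \eqref{Mk}, for every $r>0$,
$$
M_k(x)\le w_{n-1}^k\CB_k(2x)\le w_{n-1}^k\,k!\,r^{-k}\exp\{2xe^r\}.
$$
We take $r=\vep\ln k$, so that $xe^r\le k$. Then $R_k(x)\le6k^4\big(e^2/(\vep n)\big)^k$, which proves the assertion. \hfill$\Box$

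\subsection{Sufficiency of the criterion}

In Sections 3.3 and 3.4, $X\ge0$ and $H(u_0-)=\infty$. As in \cite{K}, let $Z$ have the law
\begin{equation}\label{Z}
p_j=P(Z=j)=\frac{M_j(x)u^j}{j!}\,e^{-x(H(u)-1)},\qquad j\ge0 .
\end{equation}
Its characteristic function is $\exp\{x(H(ue^{i\theta})-H(u))\}$, its mean is $xuH'(u)$, and its variance is $\s^2=xb^2$. Note that $b^2\ge H(u)-1\to\infty$ as $u\uparrow u_0$.

Clearly (b) implies (a). We show that (c) implies (b). Let $\rho_u$ be the probability measure with mass $j^2V_ju^j/(j!\,b^2)$ at the point $j/b$, $j\ge1$. Then
$$
\Psi_u(\tau):=\psi_u(\tau/b)=\int\frac{1-\cos\tau y}{y^2}\,\rho_u(dy)\le\frac{\tau^2}2 .
$$
Fix $x_0>0$ and put $f_u(\tau)=e^{-x_0\Psi_u(\tau)}-e^{-x_0\tau^2/2}\ge0$. By \eqref{crit},
$$
\eta_u:=\int_{|\tau|\le\pi b}f_u(\tau)\,d\tau\to0,\qquad u\uparrow u_0 .
$$
Both terms of $f_u$ are characteristic functions of centered laws with variance $x_0$. So the functions $f_u$ are uniformly Lipschitz, and $\sup_{|\tau|\le\pi b}f_u\to0$. In particular $\Psi_u(1)\to1/2$, which forces $\rho_u$ to converge weakly to the unit mass at $0$. For $u$ close to $u_0$ it follows that
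\begin{equation}\label{low}
\Psi_u(\tau)\ge\tfrac14\min(\tau^2,1),\qquad|\tau|\le\pi b .
\end{equation}
Indeed, for $|\tau|\ge1$ we use $\sup f_u\to0$, and for $|\tau|\le1$ we use $\Psi_u(\tau)\ge\frac{11}{24}\tau^2\rho_u([0,1])$.

Let $x\ge x_0$ and let $k=xuH'(u)$ be an integer. Then
$$
R_k(x)=\sqrt{2\pi}\,\s p_k=\frac1{\sqrt{2\pi}}\int_{|z|\le\pi\s}e^{Q(z)}dz,\qquad
Q(z)=x\int\Big(e^{izy/\sqrt x}-1-\frac{izy}{\sqrt x}\Big)\frac{\rho_u(dy)}{y^2}.
$$
We have $|Q(z)+z^2/2|\le z^2\int\min(1,|zy|/\sqrt{x_0})\,\rho_u(dy)$. For each $T$, this tends to zero uniformly in $|z|\le T$ and $x\ge x_0$. Moreover $\Re Q(z)=-x\Psi_u(z/\sqrt x)$, so by \eqref{low}
$$
\int_{T<|z|\le\pi\s}|e^{Q(z)}|\,dz\le\int_{|z|>T}e^{-z^2/4}dz+\sqrt x\,e^{-(x-x_0)/4}\bigg(\int_{|\tau|>T/\sqrt x}e^{-x_0\tau^2/2}d\tau+\eta_u\bigg).
$$
The right-hand side is at most $C(1/T+\eta_u)$, with $C$ depending only on $x_0$.

Thus, given $\vep>0$, there is $u_1<u_0$ such that $|R_k(x)-1|\le\vep$ whenever $x\ge x_0$ and $u>u_1$. When $u\le u_1$, Theorem \ref{T1} gives $R_k(x)=1+O(1/k)$. This proves (b).

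\subsection{Necessity of the criterion}

Assume (a). We insert the asymptotic formula into the identity $\sum p_j=1$. This yields a property of $H$ on the real axis, which turns out to force a local limit theorem for $Z$.

\medskip
\noindent{\it A change of parameter.} For $s<\ln u_0$ let
$$
K(s)=H(e^s)-1=\sum_{j\ge1}\frac{V_j}{j!}e^{js},\qquad m=K'(s),\qquad b=\sqrt{K''(s)},\qquad \ell=\int_{-\infty}^s\sqrt{K''}.
$$
By the Cauchy--Schwarz inequality $K'^2\le KK''$, so $\ell\ge2\sqrt K$. Since $H(u_0-)=\infty$, the parameter $\ell$ runs over the whole of $(0,\infty)$. From now on we regard $s$, $K$, $m$, $b$ as functions of $\ell$, while $K^{(i)}$ still denotes a derivative in $s$. Then
$$
\frac{ds}{d\ell}=\frac1b,\qquad\frac{dm}{d\ell}=b,\qquad\frac{db}{d\ell}=\frac{K'''}{2K''}.
$$
The last ratio is positive, and it is non-decreasing because $K'''^2\le K''K^{(4)}$. So $b(\ell)$ is increasing and convex. For $y,\ell>0$ put
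\begin{equation}\label{D}
D(y,\ell)=K(\ell)-K(y)-m(y)\big(s(\ell)-s(y)\big)=\int_\ell^y\!\!\int_\ell^v\frac{b(v)}{b(w)}\,dw\,dv .
\end{equation}
The second equality follows by differentiation in $y$. The function $D(\cdot,\ell)$ decreases on $(0,\ell]$, vanishes at $\ell$ and increases on $[\ell,\infty)$.

\medskip
\noindent{\it The total mass.} Fix $x>0$. For $t>0$ define $y_t$ by $xm(y_t)=t$. By \eqref{AR} and \eqref{Z}, with $u=e^{s(\ell)}$,
\begin{equation}\label{pj}
p_j=R_j(x)F(j)\quad(j\ge1),\qquad F(t)=\frac{e^{-xD(y_t,\ell)}}{\sqrt{2\pi x}\;b(y_t)} .
\end{equation}
For fixed $j$ we have $p_j\to0$ as $\ell\to\infty$, since $H(u)\to\infty$ and $H(u)\ge V_1u$. So $\sum_{j\ge J}R_j(x)F(j)\to1$ for every fixed integer $J\ge1$.

On $[J,\infty)$, $F$ is the product of a unimodal function with values in $[0,1]$ and a positive decreasing function. The latter is at most $(2\pi J)^{-1/2}$, because $b^2\ge m$. The total variation of $F$ on $[J,\infty)$ is therefore at most $3(2\pi J)^{-1/2}$, and so is $|\sum_{j\ge J}F(j)-\int_J^\infty F|$. Since $dt=xb(y)\,dy$ for $y=y_t$, we also have, when $\ell>y_J$,
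$$
\int_0^JF(t)\,dt=\sqrt{\frac x{2\pi}}\int_0^{y_J}e^{-xD(y,\ell)}dy\le\sqrt{\frac x{2\pi}}\;y_J\,e^{-xD(y_J,\ell)} .
$$
The right-hand side is a constant multiple of $p_J$ and tends to zero. Letting $\ell\to\infty$ and then $J\to\infty$, and using (a), we obtain
$$
\lim_{\ell\to\infty}\int_0^\infty e^{-xD(y,\ell)}\,dy=\sqrt{2\pi/x}\qquad\text{for every }x>0 .
$$
The integral is the Laplace--Stieltjes transform of $t\mapsto|\{y:D(y,\ell)\le t\}|$, where $|\cdot|$ is Lebesgue measure. The limit is the transform of $2\sqrt{2t}$. For measures on $[0,\infty)$, convergence of the transforms for all $x>0$ implies convergence of the distribution functions at continuity points of the limit \cite[XIII.1, Theorem 2a]{Fel}. Hence
\begin{equation}\label{length}
\lim_{\ell\to\infty}\big|\{y:\ D(y,\ell)\le r^2/2\}\big|=2r\qquad\text{for every }r>0 .
\end{equation}

\begin{lemma}\label{rigid}
If \eqref{length} holds, then $b(\ell+v)/b(\ell)\to1$ as $\ell\to\infty$, locally uniformly in $v\in\bR$.
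\end{lemma}

We prove this lemma in Section 4.1. By convexity of $b$ it gives
$$
\frac{K'''}{K''^{3/2}}=\frac2b\,\frac{db}{d\ell}\le2\Big(\frac{b(\ell+1)}{b(\ell)}-1\Big)\to0 .
$$
Now $u^3H'''\le K'''$, and $K''\le V_1u+2u^2H''\le Cu^2H''$ near $u_0$. This proves \eqref{skew}.

\medskip
\noindent{\it Local limit theorem.} Fix $x>0$ again and put $\s=\sqrt x\,b(\ell)$. We first check that
\begin{equation}\label{sup}
\sup_{j\ge0}\s p_j=O(1),\qquad\ell\to\infty .
\end{equation}
Since $p_0=p_1/(xV_1u)$ and the sequence $R_j(x)$ is bounded, it suffices by \eqref{pj} to bound $e^{-xD(y,\ell)}b(\ell)/b(y)$ for $y\ge y_1$. For $y\ge\ell$ this is at most $1$. Let $y_1\le y<\ell$. By Lemma \ref{rigid}, $b(v)/b(v+1)\ge c>0$ for $v\ge y_1$, so \eqref{D} gives $D(y,\ell)\ge c(\ell-y-1)$. The lemma also gives $b(\ell)/b(y)\le C_\vep e^{\vep(\ell-y)}$ for every $\vep>0$. The choice $\vep=cx$ proves \eqref{sup}.

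Let $j=xm(\ell)+z\s$ with $|z|\le T$. From $dm=b\,d\ell$ and Lemma \ref{rigid} we get $y_j=\ell+z/\sqrt x+o(1)$, and then $xD(y_j,\ell)=z^2/2+o(1)$. In particular $j\to\infty$. So (a) and \eqref{pj} give
$$
\s p_j=\varphi(z)+o(1)
$$
uniformly in $|z|\le T$, where $\varphi$ is the standard normal density. These indices contribute $\int_{-T}^T\varphi+o(1)$ to $\sum p_j$, and $\int_{-T}^T\varphi^2+o(1)$ to $\s\sum p_j^2$. By \eqref{sup}, the other indices contribute at most $C\int_{|z|>T}\varphi+o(1)$ to $\s\sum p_j^2$. Letting $T\to\infty$ and using Parseval's identity, we find
$$
\frac{\s}{2\pi}\int_{-\pi}^\pi e^{-2x\psi_u(\theta)}d\theta=\s\sum_{j\ge0}p_j^2\to\frac1{2\sqrt\pi}.
$$
This is \eqref{crit} with $2x$ in place of $x$. As $x$ is arbitrary, (c) holds. Theorem \ref{T3} is proved. \hfill$\Box$

\subsection{Gamma-type distributions}

We prove Corollary C. Let $\kappa-1$ be the index of $g$. The condition $\int^\infty g=\infty$ gives $\kappa\ge0$ and $H(u_0-)=\infty$. Put $N=1/(u_0-u)$ and $n=Ng(N)$. By Karamata's Abelian theorem \cite[Sections 1.5 and 1.7]{BGT},
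\begin{equation}\label{kar}
H^{(j)}(u)\sim\Gamma(\kappa+j)\,nN^j,\qquad j\ge1,\quad N\to\infty .
\end{equation}
Hence $H'''^2/H''^3\asymp1/n$, and \eqref{skew} shows that $n\to\infty$ is necessary.

Suppose that $wg(w)\to\infty$. We verify \eqref{crit}. By \eqref{kar}, $b^2\asymp nN^2$ and
$$
\psi_u(\theta)=b^2\theta^2/2+O(nN^4\theta^4).
$$
Thus $\psi_u(\tau/b)\to\tau^2/2$, and there is $\delta>0$ such that $\psi_u(\theta)\ge b^2\theta^2/3$ for $|\theta|\le\delta/N$. Since $b/N\to\infty$, dominated convergence shows that this arc contributes $\sqrt{2\pi/x}$ to the limit in \eqref{crit}.

Now let $\delta/N\le\theta\le\pi$. We have $\psi_u(\theta)=\bE\,e^{uX}h(X)$, where
$$
h(w)=1-e^{-uw(1-\cos\theta)}\cos(uw\sin\theta)\ge0 .
$$
We claim that $\int_W^{2W}h\ge cW$ whenever $u\ge u_0/2$ and $W\ge\max(1,\delta/\theta)$. For $\theta\ge\pi/2$ this follows from $h(w)\ge1-e^{-uw}$. For $\theta<\pi/2$ we use $h(w)\ge1-(\cos(uw\sin\theta))_+$ and $uW\sin\theta\ge u_0\delta/\pi$. The claim follows because $\int_1^2(1-(\cos av)_+)\,dv$ is positive and continuous in $a>0$, with a positive limit at infinity.

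By the uniform convergence theorem for regularly varying functions, $g(w)\ge cg(W)$ on $[W,2W]$ for large $W$. So each interval $[W,2W]$ with $\max(W_0,\delta/\theta)\le W\le N$ contributes at least $c_1Wg(W)$ to $\psi_u(\theta)$, where $c_1$ does not depend on the large constant $W_0$. Choose $W_0$ so that $c_1xWg(W)\ge\ln4$ for $W\ge W_0$, and take $W=2^{-i}N$, $i\ge0$. The interval with $i=0$ contributes at least $c_1n$. There are at least $\log_2(N\theta)-C$ other admissible values of $i$. Therefore
$$
e^{-x\psi_u(\theta)}\le Ce^{-c_1xn}(N\theta)^{-2},\qquad
b\int_{\delta/N}^\pi e^{-x\psi_u(\theta)}d\theta\le C\sqrt n\,e^{-c_1xn}\to0 .
$$
Since $\psi_u$ is even, \eqref{crit} holds. \hfill$\Box$

\section{Auxiliary statements and supplementary results}

\subsection{Proof of Lemma \ref{rigid}}

Step 2 below is a version of the calculation by which Daniels \cite{Dan} and Bl\ae sild and Jensen \cite{BJ} classified exact saddle-point approximations. Its solutions correspond to the normal and inverse Gaussian families. Steps 3 and 4 exclude the second possibility, using that $\ell$ ranges over a whole half-line.

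Let $\ell_n\to\infty$ and $\beta_n(v)=b(\ell_n+v)/b(\ell_n)$. These functions are convex and increasing, and take values in $(0,1]$ for $-\ell_n<v\le0$. So every subsequence has a further subsequence that converges locally uniformly on $(-\infty,0)$. The limit $\beta$ is continuous, non-negative and non-decreasing. In the first two steps we prove the following.

\medskip
\noindent$(*)$\quad{\it Either $\beta\equiv0$, or $\beta>0$ on $(-\infty,0)$ and $\beta^{-1/3}$ is affine there.}

\medskip
Suppose that $I=\{\beta>0\}=(v_*,0)$ is not empty, where $v_*\ge-\infty$.

\medskip
\noindent{\it Step 1: $\beta$ is smooth on $I$.} Put $\lambda_i=K^{(i)}/b^i$ for $i\ge3$. Then
$$
\frac{db}{d\ell}=\frac{\lambda_3b}2,\qquad\frac{d\lambda_i}{d\ell}=\lambda_{i+1}-\frac i2\lambda_3\lambda_i .
$$
So every derivative of $b$ equals $b$ times a polynomial in the $\lambda_i$. Given $\delta>0$, let $h=s(\ell+\delta)-s(\ell)\ge\delta/b(\ell+\delta)$. The coefficients of $K$ are positive and $(jh)^{i-2}\le(i-2)!\,e^{jh}$. Hence $h^{i-2}K^{(i)}(\ell)\le(i-2)!\,b(\ell+\delta)^2$, and
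$$
0\le\lambda_i(\ell)\le(i-2)!\,\delta^{2-i}\big(b(\ell+\delta)/b(\ell)\big)^i .
$$
For $\ell=\ell_n+v$ with $v+\delta<0$, the last ratio is at most $1/\beta_n(v)$. Thus each derivative of $\beta_n$ is bounded, uniformly in $n$, on compact subsets of $I$. It follows that $\beta\in C^\infty(I)$.

\medskip
\noindent{\it Step 2: Taylor expansion.} Fix $v_0\in I$. By \eqref{D}, uniformly for small $|z|$,
$$
D(\ell_n+v_0+z,\ell_n+v_0)\to D_*(z)=\int_0^z\!\!\int_0^v\frac{\beta(v_0+v)}{\beta(v_0+w)}\,dw\,dv .
$$
All these functions are strictly monotone on each side of $z=0$. For small $r>0$, let $z_-<0<z_+$ be the roots of $D_*(z)=r^2/2$. They are the limits of the endpoints of the corresponding sublevel intervals, so \eqref{length} gives $z_+-z_-=2r$.

Let $\gamma=\ln\beta$, $\gamma_1=\gamma'(v_0)$ and $\gamma_2=\gamma''(v_0)$. The integrand equals
$$
1+\gamma_1(v-w)+\tfrac12\gamma_2(v^2-w^2)+\tfrac12\gamma_1^2(v-w)^2+O(|z|^3).
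$$
Therefore
$$
D_*(z)=\frac{z^2}2+\frac{\gamma_1}6z^3+\frac{2\gamma_2+\gamma_1^2}{24}z^4+O(|z|^5),
$$
$$
\operatorname{sgn}(z)\sqrt{2D_*(z)}=z+\frac{\gamma_1}6z^2+\frac{3\gamma_2+\gamma_1^2}{36}z^3+O(z^4).
$$
Inverting, we get
$$
z_\pm=\pm r-\frac{\gamma_1}6r^2\pm\frac{\gamma_1^2-3\gamma_2}{36}r^3+O(r^4).
$$
So $\gamma'^2=3\gamma''$ on $I$, which means that $(\beta^{-1/3})''=0$. If $v_*$ were finite, then $\beta(v_*)=0$, and an affine function would tend to infinity at a finite point. Hence $v_*=-\infty$, and $(*)$ is proved.

\medskip
\noindent{\it Step 3: $b(\ell+1)/b(\ell)$ is bounded as $\ell\to\infty$.} Otherwise $b(\ell_n)/b(\ell_n+1)\to0$ along some sequence $\ell_n\to\infty$. Let $1\le v<w\le2$, and apply $(*)$ to the sequence $\ell_n+w$. Every limit $\beta$ vanishes at $-w$, and so vanishes identically. Thus $b(\ell_n+v)/b(\ell_n+w)\to0$. By dominated convergence,
$$
D(\ell_n+1,\ell_n+2)=\int_1^2\!\!\int_v^2\frac{b(\ell_n+v)}{b(\ell_n+w)}\,dw\,dv\to0 .
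$$
For $\ell=\ell_n+2$ and $r=1/4$, the set in \eqref{length} then has length at least $1$ for large $n$. This is a contradiction.

\medskip
\noindent{\it Step 4.} By Step 3, for any $\ell_n\to\infty$ the convex functions $\beta_n$ are eventually bounded away from $0$ and $\infty$ on each compact subset of $\bR$. Along a subsequence they converge locally uniformly on $\bR$ to a positive function $\beta$ with $\beta(0)=1$. Applying $(*)$ to $\ell_n+T$ for every $T>0$, we see that $\beta^{-1/3}$ is affine on $\bR$. A positive affine function on $\bR$ is constant, so $\beta\equiv1$. \hfill$\Box$

\subsection{Inverse Gaussian weights}

Let $X$ be inverse Gaussian, with $H(z)=\exp\{1-\sqrt{1-2z}\}$. Here $u_0=1/2$ and $H(u_0)=e$. Fix $x>0$, and put $a=ex$ and $G=e^{x(H-1)}$. The function $G$ is analytic off $[1/2,\infty)$, and
$$
G(z)=G(\tfrac12)\big(1-a\sqrt{1-2z}+O(|1-2z|)\big),\qquad z\to\tfrac12 .
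$$
Singularity analysis \cite[Chapter VI]{FS} gives
$$
\frac{M_k(x)}{k!}\sim\frac{a\,2^k\,G(1/2)}{2\sqrt\pi\,k^{3/2}} .
$$
Equation \eqref{saddle} gives $1-2u\sim a^2/(4k^2)$. Hence $u^{-k}\sim2^k$, $G(u)\to G(1/2)$ and $\s^2\sim2k^3/a^2$. So $A_k(x)\sim M_k(x)$, and (a) holds.

However, $\psi_u$ is bounded while $b(u)\to\infty$, so \eqref{crit} fails. Also $H'''/H''^{3/2}\asymp(1-2u)^{-1/4}$, so \eqref{skew} fails. The assumption $H(u_0-)=\infty$ therefore cannot be removed from Theorem \ref{T3}.

\subsection{Bell polynomials with very small argument}

Let $X=1$ and fix $a>0$. Put $n=\lceil\sqrt k/a\rceil$, $u=k/n$ and $x_k=ne^{-u}$. Then \eqref{saddle} holds, $\s^2=k(1+u)$, $L^2\sim a^2k$ and $\ln(1/x_k)\sim a\sqrt k$. Summing over the values of $N_{x_k}$, we get
$$
R_k(x_k)=\sqrt{2\pi}\,\s\sum_{i\ge0}\frac{e^{-n}n^i}{i!}\cdot\frac{(ui)^ke^{-ui}}{k!}.
$$
For fixed $j\in\mathbb Z$, Stirling's formula shows that the contribution of $i=n+j$ tends to $a(2\pi)^{-1/2}e^{-a^2j^2/2}$. By Fatou's lemma and Poisson summation,
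$$
\liminf_{k\to\infty}R_k(x_k)\ge\frac a{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-a^2j^2/2}=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/a^2}>1 .
$$
Thus the sufficient condition $L^2=o(k)$ given by Theorem \ref{T1} cannot be relaxed to $L^2\le ck$ for any $c>0$. Likewise, the range $x_k\ge e^{-o(\sqrt k)}$ given by Corollary B cannot be enlarged to $x_k\ge e^{-c\sqrt k}$.

\begin{thebibliography}{99}

\bibitem{Ahle} T. D. Ahle, Sharp and simple bounds for the raw moments of the binomial and Poisson distributions, arXiv:2103.17027.

\bibitem{BD} L. B\'aez-Duarte, Hardy--Ramanujan's asymptotic formula for partitions and the central limit theorem, {\it Adv. Math.} {\bf 125} (1997).

\bibitem{BNK} O. E. Barndorff-Nielsen and C. Kl\"uppelberg, A note on the tail accuracy of the univariate saddlepoint approximation, {\it Ann. Fac. Sci. Toulouse Math.} (6) {\bf 1} (1992).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, {\it Regular Variation}, Cambridge University Press, 1987.

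\bibitem{BJ} P. Bl\ae sild and J. L. Jensen, Saddlepoint formulas for reproductive exponential models, {\it Scand. J. Statist.} {\bf 12} (1985).

\bibitem{CFFM1} A. Cant\'on, J. L. Fern\'andez, P. Fern\'andez and V. J. Maci\'a, Khinchin families and Hayman class, {\it Comput. Methods Funct. Theory} {\bf 21} (2021).

\bibitem{CFFM2} A. Cant\'on, J. L. Fern\'andez, P. Fern\'andez and V. J. Maci\'a, Khinchin families, set constructions, partitions and exponentials, {\it Mediterr. J. Math.} {\bf 21} (2024).

\bibitem{Dan} H. E. Daniels, Exact saddlepoint approximations, {\it Biometrika} {\bf 67} (1980).

\bibitem{Elb} C. Elbert, Strong asymptotics of the generating polynomials of the Stirling numbers of the second kind, {\it J. Approx. Theory} {\bf 109} (2001).

\bibitem{EJMT} P. Embrechts, J. L. Jensen, M. Maejima and J. L. Teugels, Approximations for compound Poisson and P\'olya processes, {\it Adv. Appl. Probab.} {\bf 17} (1985).

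\bibitem{Fel} W. Feller, {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FS} P. Flajolet and R. Sedgewick, {\it Analytic Combinatorics}, Cambridge University Press, 2009.

\bibitem{Gar} D. Gardy, Some results on the asymptotic behaviour of coefficients of large powers of functions, {\it Discrete Math.} {\bf 139} (1995).

\bibitem{Gr} B. Granovsky, Asymptotic enumeration by Khintchine--Meinardus method: necessary and sufficient conditions for sub exponential growth, arXiv:1606.08016.

\bibitem{Hay} W. K. Hayman, A generalisation of Stirling's formula, {\it J. Reine Angew. Math.} {\bf 196} (1956).

\bibitem{Jen} J. L. Jensen, Uniform saddlepoint approximations, {\it Adv. Appl. Probab.} {\bf 20} (1988).

\bibitem{K1} O. Khorunzhiy, On asymptotic behavior of Bell polynomials and concentration of vertex degree of large random graphs, arXiv:1904.01339.

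\bibitem{K} O. Khorunzhiy, On asymptotic properties of high moments of compound Poisson distribution, arXiv:2007.00379.

\bibitem{LS} S. Li and S. Starr, Pointwise Cram\'er's formula for Bell polynomials via Erd\H os's method with the non-Gardy hypothesis, arXiv:2609.06281.

\bibitem{Mac} V. J. Maci\'a, Some Gaussianity criteria for Khinchin families, arXiv:2501.04375.

\bibitem{MW} L. Moser and M. Wyman, An asymptotic formula for the Bell numbers, {\it Trans. Roy. Soc. Canada} {\bf 49} (1955).

\bibitem{Pin} I. Pinelis, Positive-part moments via the Fourier--Laplace transform, {\it J. Theoret. Probab.} {\bf 24} (2011).

\end{thebibliography}
\end{document}
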